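# Sharp Worst-Case Error Exponents for Autoregressive Transition Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoregressive models with continuous tokens are trained by teacher forcing, often with a flow matching loss on each token. Transition Matching improves them by generating two or three successively cleaner drafts. In experiments this works when the drafts are noised independently and fails when they share their noise. We determine what the training loss guarantees for these models, in the worst case over all networks and all data distributions on a cube.

Let $\varepsilon^2$ be the excess flow matching loss, summed over $n\ge2$ tokens and $T$ passes. With independent noise and the best schedule, the smallest Wasserstein error that a sampler can guarantee is $\varepsilon^{1-1/(2^T-1)}$, up to factors polynomial in $T$, the token dimension and $\log(2n/\varepsilon)$. This rate is attained by a modified sampler, which uses an exactly solved stochastic head and clips its output. With shared noise, no sampler can guarantee an error below $1/2$, for any $T$ and any $\varepsilon>0$. Among full-history designs with isotropic Gaussian noise and unit-scale targets, the best exponent is $1-3^{1-T}$. It is attained by predicting normalized differences of independently noised drafts.

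## 1 Introduction

Autoregressive (AR) models can generate continuous tokens by attaching a small diffusion or flow head to a causal backbone (Li et al., 2024). The head is trained on true contexts and then run on generated ones, so a small error in one token can have a large effect on later tokens.

Shaul et al. (2025) found that these models improve markedly when the whole sequence is generated $T$ times, with each pass producing a less noisy draft. Their Autoregressive Transition Matching (ARTM) conditions on the previous draft, and their Full History variant (FHTM) conditions on all previous drafts. The GenEval score of ARTM rises from 0.34 with one pass to 0.49 with two and 0.51 with three.

This gain was obtained with the *independent linear process*. Both models fail with the usual, *dependent* linear process, although it has the same marginals. Shaul et al. conjecture that the kernel then learns a degenerate function of the linear relation between consecutive drafts. Their theory concerns only a non-causal variant, and they leave the choice of schedule to future work.

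This paper asks how much generation error is compatible with a given teacher-forced loss. We assume bounded data and no regularity of the data or the network. If the summed excess flow matching loss is $\varepsilon^2$, the best worst-case Wasserstein error is $\varepsilon^\gamma$, up to factors polynomial in $T$, the token dimension and $\log(2n/\varepsilon)$. The exponent $\gamma$ is as follows.

| Design | $T=1$ | $T=2$ | $T=3$ | General $T$ |
|---|---|---|---|---|
| Dependent linear process | 0 | 0 | 0 | 0 |
| Independent linear process, best schedule | 0 | 2/3 | 6/7 | $1-1/(2^T-1)$ |
| Best full-history isotropic Gaussian design with unit-scale targets | 0 | 2/3 | 8/9 | $1-3^{1-T}$ |

Three effects determine these exponents.

(i) The flow matching loss charges only about $\nu$ per nat for a distributional error at spatial scale $\nu$. Errors in fine details are therefore cheap, and later tokens can amplify them.

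(ii) Fresh noise of size $\nu$ hides finer details from later tokens. The failure probability of a pass is then at most about $\varepsilon/\sqrt\nu$.

(iii) After clipping, a failed pass can move the output only by about the noise level of the previous draft.

Our contributions are:

1. Matching upper and lower bounds, up to the factors above, for ARTM and FHTM under every schedule of the independent linear process (Theorem 1).
2. A proof that the loss gives no vanishing error guarantee under the dependent process, using a degenerate kernel of the conjectured kind (Theorem 2).
3. The optimal exponent among the Gaussian designs in the last row of the table, and a design that attains it (Theorem 3).
4. A stochastic sampler for which the flow matching loss of any measurable head controls KL divergence on bounded, Gaussian-smoothed tokens (Lemma 1).

## 2 From training loss to generation error

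We first describe a class of designs that contains ARTM and FHTM. We then state the results for three members of this class. Proofs are in the appendices.

### 2.1 General framework

**Notation.** The data $X=(X^1,\dots,X^n)\sim p$ has $n\ge2$ tokens of dimension $m$ and lies in $[-1,1]^d$, where $d=nm$. Euclidean length is $|\cdot|$. The letters $N,N_t,B_0$ denote standard Gaussian vectors.

We write $W$ for the 1-Wasserstein distance of any fixed norm between $\|x\|_1/d$ and $\|x\|_\infty$, for example the root mean square norm. Throughout, $\varepsilon\in(0,1)$ and $\varepsilon/0=\infty$.

Constants $c,C>0$ depend only on the loss parameter $\kappa$ defined below. We write $a\lesssim b$ if
$$a\le C\big(Tm\log(2n/\varepsilon)\big)^C\,b,$$
and $a\approx b$ if $a\lesssim b\lesssim a$.

**Supervising process.** A *state* is a vector $\alpha X+G$, where $\alpha$ is a scalar. The noises $G$ of all states are centered, jointly Gaussian, independent of $X$, and i.i.d. across the $d$ coordinates. They may be correlated between states. Neither their law nor the coefficients $\alpha$ depend on $p$.

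The *resolution* of a list of states is the smallest noise standard deviation among its linear combinations with $\alpha=1$. It is $\infty$ if there is no such combination. In each coordinate, the minimizing combination is a sufficient statistic for that coordinate of $X$.

A *design* consists of target states $Y_1,\dots,Y_T$ and contexts $C_1,\dots,C_{T+1}$, which are lists of states. We require the following.

- Every state in $C_{t+1}$ is a linear combination of $Y_t$ and the states in $C_t$.
- The resolutions $\rho_t$ of $C_{t+1}$ satisfy $\infty=\rho_0\ge\rho_1\ge\dots\ge\rho_T=0$.
- Targets have unit scale: $|\alpha|\le1$, and the noise variance per coordinate is at most 1.

When $\rho_t<\infty$, the minimizing combination of $C_{t+1}$ is called the *draft* $Z_t$. In particular $Z_T=X$. We put $r_t=\min\{1,\rho_t\}$. A design has *full history* if $C_{t+1}=(C_t,Y_t)$ for all $t$.

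Regressing the noise of $Y_t$ on the noises in $C_t$ gives
$$Y_t=b_t(C_t)+\lambda_tX+\nu_tN_t,\tag{1}$$
where $b_t$ is linear and $N_t$ is independent of $(X,C_t)$. We call $\nu_t\in[0,1]$ the *fresh noise* of pass $t$. The state $b_t(C_t)$ has noise variance at most 1, so its coefficient $\alpha$ has size at most $1/\rho_{t-1}$. Hence
$$|\lambda_t|\le2/r_{t-1}.\tag{2}$$

**Loss.** Token $B=Y_t^i$ is generated from the condition $A=(t,i,C_t,Y_t^{<i})$. A *model* is any measurable velocity field $u_s(\cdot\,|A)$. With $B_s=(1-s)B_0+sB$, its loss is
$$\mathcal L_p(u)=\sum_{t,i}\int_0^1\Big(\frac{1-s}{s}\Big)^{\kappa-1}\mathbb E\,\big|u_s(B_s|A)-(B-B_0)\big|^2\,ds .$$
The case $\kappa=1$ is the flow matching loss (Lipman et al., 2023) used by Shaul et al. We allow any $\kappa\in(0,2)$, which is the range where the weight is integrable, and we put $\beta=2/\kappa$.

The minimizer of $\mathcal L_p$ is the *exact model* of $p$. The *excess loss* is $\mathcal E_p(u)=\mathcal L_p(u)-\min\mathcal L_p$. It is $nT$ times the excess of the loss averaged over tokens and passes.

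**Problem definition.** A *sampler* $\mathcal S$ is any map from models to distributions on $\mathbb R^d$. It may depend on the design and on $\varepsilon$. We study
$$R(\varepsilon)=\inf_{\mathcal S}\ \sup\big\{W(p,\mathcal S(u)):\ \mathcal E_p(u)\le\varepsilon^2\big\},$$
where the supremum is over all $p$ on the cube and all models $u$. Lower bounds on $R$ therefore apply even to samplers with unlimited computation and full access to the network.

### 2.2 Three designs

A *schedule* is a sequence $1=\sigma_0>\sigma_1>\dots>\sigma_T=0$. In the first two designs the context is either $C_t=X_{t-1}$ (ARTM) or $C_t=(X_0,\dots,X_{t-1})$ (FHTM). For $T=1$ both are ordinary AR generation.

**Independent linear process.**

| Supervising process | Parametrization | Fresh noise |
|---|---|---|
| $X_t=(1-\sigma_t)X+\sigma_tN_t$, with $N_t$ i.i.d. | $Y_t=X_t$ | $\nu_t=\sigma_t$ |

**Theorem 1.** *For the independent linear process, with either context and any schedule,*
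$$R(\varepsilon)\approx\Phi:=\max_{1\le t\le T}\ \sigma_{t-1}\min\Big\{1,\frac{\varepsilon}{\sigma_t^{\kappa/2}}\Big\}.$$
*Let $g_t=1+\beta+\dots+\beta^{t-1}$. The minimum of $\Phi$ over schedules is $\varepsilon^{1-1/g_T}$. It is attained at $\sigma_t=\varepsilon^{\beta g_t/g_T}$ for $0<t<T$.*

For $\kappa=1$ we have $g_T=2^T-1$. With three passes, for example, the optimal intermediate noise levels are $\varepsilon^{2/7}$ and $\varepsilon^{6/7}$. Keeping the full history does not change the rate.

**Dependent linear process.**

| Supervising process | Parametrization | Fresh noise |
|---|---|---|
| $X_t=(1-\sigma_t)X+\sigma_tN$ | $Y_t=X_t$ | $\nu_t=0$ |

**Theorem 2.** *For the dependent linear process, with either context, any $T$ and any schedule, $R(\varepsilon)\ge1/2$ for all $\varepsilon>0$.*

*Moreover, there is one model with excess loss at most $CmT\,2^{-\kappa\lfloor n/2\rfloor}$ under each of two data distributions at distance at least 1. Its token distributions are Gaussians, possibly degenerate. Their means are linear in at most three context tokens, with coefficients of size at most 2.*

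Thus the failure does not require a network with a large gain on its context.

**Normalized differences.** The third design keeps the noises independent and predicts a rescaled difference of drafts. Let $1=\tau_0>\dots>\tau_T=0$, and let $C_1$ be empty.

| Supervising process | Parametrization | Fresh noise |
|---|---|---|
| $X_t=X+\tau_tN_t$, with $N_t$ i.i.d. | $Y_1=X_1$; $\ Y_t=\frac{X_t-X_{t-1}}{\sqrt2\,\tau_{t-1}}$ for $t\ge2$ | $\nu_1=\tau_1$; $\ \nu_t=\frac{\tau_t}{\sqrt2\,\tau_{t-1}}$ for $t\ge2$ |

**Theorem 3.** *Every design of Section 2.1 with full history satisfies*
$$R(\varepsilon)\gtrsim\varepsilon^{\,1-(1+\beta)^{1-T}}.$$
*The normalized difference design satisfies the reverse inequality when*
$$\tau_t=\varepsilon^{((1+\beta)^t-1)/(1+\beta)^{T-1}}\qquad(0\le t<T),$$
*with either the full history or only the previous state $X_{t-1}$ as context.*

**The sampler.** The upper bounds use $nT$ backbone evaluations, as ARTM does. Training is unchanged, and sampling changes in two ways.

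1. In passes with $\nu_t>0$, the head is sampled by its reverse SDE. Near the end of that SDE the loss has little weight, so the drift there is extrapolated from the head's predictions at slightly higher noise.
2. The output is clipped to a box around each draft, from the finest to the coarsest, and then to the data cube.

Neither change is needed if $u$ is the exact model of some distribution $p'$ on the cube. Sampling its kernels then returns $p'$. Since $\mathcal E_{p'}(u)=0$, the triangle inequality shows that $\mathcal E_p(u)\le\varepsilon^2$ implies $W(p,p')\le2R(\varepsilon)$.

**Connection to flow matching.** A non-causal flow on all $d$ coordinates with excess loss $\varepsilon^2$ admits a sampler with error $C\varepsilon\sqrt{\log(2d/\varepsilon)}$ (Appendix B). For $\kappa=1$, Theorem 1 gives $R(\varepsilon)\lesssim\varepsilon$ with
$$T=\big\lceil\log_2\big(1+\log(1/\varepsilon)\big)\big\rceil$$
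passes. Conversely, for fixed $n$ and $m$, an error of $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$ requires $2^T=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. So the independent linear process needs $(1+o(1))\log_2\log(1/\varepsilon)$ passes to match the non-causal guarantee up to logarithms.

## 3 Related work

**Noise in autoregressive generation.** Meng et al. (2021) model a smoothed distribution autoregressively and then denoise it. Gu et al. (2024) generate sequences of independently noised images. Pasini et al. (2024) and Yu et al. (2026) add noise to the context to reduce error accumulation. Kim et al. (2025) analyze the non-causal difference variant of Transition Matching on Gaussians and Gaussian mixtures. We know of no earlier matching bounds in the number of passes.

**Error amplification.** Foster et al. (2024) and Rohatgi et al. (2025) study teacher forcing with the log-loss, where the KL chain rule applies directly. Simchowitz et al. (2025) prove exponential amplification of regression errors in imitation learning with continuous actions. The example in Theorem 2 has a similar mechanism.

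The closest positive result is that of Block et al. (2023). They use Gaussian smoothing to make a generative policy continuous in total variation, assuming stabilizing controllers. Huang et al. (2025) bound the sampling error of AR diffusion under smoothness and score accuracy assumptions, and Zhou et al. (2026) study errors in its conditioning.

**Techniques.** The Girsanov bound is standard (Song et al., 2021; Chen et al., 2023). Wasserstein bounds for the flow ODE usually assume a Lipschitz network (Benton et al., 2024). The idea that an error at noise level $\sigma$ moves a sample by only about $\sigma$ appears in the Wasserstein analysis of Oko et al. (2023).

Gatmiry et al. (2026) approximate diffusion dynamics by low-degree polynomials in time to control discretization. We use such an approximation to replace the network where the loss does not control it. Our lower bound uses moment matching, as in Wu and Yang (2020). The optimal schedules resemble the grids used for batched bandits (Perchet et al., 2016).

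## 4 Conclusions

For bounded data, we determined the worst-case Wasserstein exponent that the teacher-forced flow loss guarantees. It is zero for the dependent linear process. For the independent process it approaches one geometrically in the number of passes, and normalized differences give the best exponent among the full-history Gaussian designs considered.

The results have several limits. They concern worst-case networks, so they are consistent with the experiments of Shaul et al. but do not describe what training finds. The loss is summed over the sequence. The upper bounds for arbitrary networks use the modified sampler with an exactly solved SDE, and guidance is not covered.

The exponents also depend on the loss weighting. For $T\ge2$ those of Theorems 1 and 3 tend to one as $\kappa\to0$, where the same $\varepsilon$ demands more accuracy at fine scales.

## Appendix A. Sampling one token

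Fix the condition $A$. Put $v=((1-s)/s)^2$ and $B^{(v)}=B_s/s=B+\sqrt v\,B_0$. Let $f_v$ be the density of $B^{(v)}$, and let $S(y,v)=\nabla\log f_v(y)$.

Since $\mathbb E[B_0\mid B^{(v)}=y]=-\sqrt v\,S(y,v)$, the exact velocity at the point $sy$ is $y+\sqrt v(1+\sqrt v)S(y,v)$. Define the model score $\hat S$ from $u$ by the same formula. Because $|ds|=dv/(2\sqrt v(1+\sqrt v)^2)$, the excess loss of this token is
$$\Delta=\frac12\int_0^\infty v^{\kappa/2}\,\mathbb E|\hat S-S|^2(B^{(v)},v)\,dv.\tag{3}$$

We use the following form of Girsanov's bound. Start from a law $\pi$ at $v=v_1$ and decrease $v$ to $v_2$, following the SDE with drift $F(y,v)$ and unit diffusion. Assume that $B^{(v_2)}$ is a bounded vector plus independent nondegenerate isotropic Gaussian noise. Assume also that $F$ is measurable and that $F$ or $F-S$ is bounded. Then the final law $q$ satisfies
$$\mathrm{KL}(f_{v_2}\|q)\le\mathrm{KL}(f_{v_1}\|\pi)+\frac12\int_{v_2}^{v_1}\mathbb E|F-S|^2(B^{(v)},v)\,dv.\tag{4}$$
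The integral term alone bounds the expected KL divergence between the two transition kernels.

The weight in (3) vanishes at $v=0$, so (3) does not bound (4) when $F=\hat S$. The next lemma supplies a drift for which it does.

**Lemma 1.** *Let $B=H+\nu N$ in $\mathbb R^m$, with $\nu>0$, $N$ independent of $H$, and $|H-b|\le D$. Let $\ell\ge2m$ be an integer. There is a sampler, depending only on $(\hat S,\nu,b,D,\ell)$, whose output law $q$ satisfies*
$$\mathrm{KL}(f_0\|q)\le C\ell^3\nu^{-\kappa}\Delta+Cm^2e^{-\ell/6}.$$

*Proof.* Dividing $B$ by $\nu$ and rescaling both scores divides (3) by $\nu^\kappa$. So assume $\nu=1$.

**Step 1: the sampler.** Put
$$\omega=\frac1{8\ell},\qquad v_0=\frac{\omega}{2(1+\ell^2)},\qquad I=[v_0,\omega/2],\qquad M=e^{\ell/12}.$$
Then $|I|=\ell^2v_0$ and $1/v_0\le32\ell^3$. Let $\mathcal P$ be the orthogonal projection in $L^2(I)$ onto polynomials of degree less than $\ell$.

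Define $\tilde S(y,v)=\hat S(y,v)$ for $v\ge v_0$. For $v<v_0$, let $\tilde S(y,v)$ be the value at $v$ of the polynomial $\mathcal P\hat S(y,\cdot)$, or zero if $\hat S(y,\cdot)\notin L^2(I)$. Let $F$ be the projection of $\tilde S$ onto the ball of radius $M$.

Run the SDE with drift $F$ from $\mathcal N(b,(1+v_1)I_m)$ down to $v=0$. By convexity, the initial KL divergence is at most $D^2/(2(1+v_1))$. Choose $v_1\ge1$ to make it at most $e^{-\ell/6}$.

**Step 2: extrapolation is stable.** The orthonormal polynomials on $I$ are $\sqrt{(2j+1)/|I|}\,P_j(x)$. Here $P_j$ is the Legendre polynomial and $x$ is the affine coordinate mapping $I$ to $[-1,1]$.

For $v\in[0,v_0]$ we have $1\le|x|\le1+2/\ell^2\le\cosh(2/\ell)$. Laplace's integral formula gives $|P_j(x)|\le(|x|+\sqrt{x^2-1})^j\le e^2$ for $j<\ell$. Since $\sum_{j<\ell}(2j+1)=\ell^2$, Cauchy–Schwarz yields
$$\int_0^{v_0}|\mathcal Pg|^2\,dv\le e^4\int_I|g|^2\,dv.\tag{5}$$

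**Step 3: the true score is nearly polynomial in $v$.** Let $\langle\cdot\rangle$ denote expectation over $H$ given $B=y$. Put $U=|y-H|^2$ and $\zeta=v/(1+v)$. Bayes' formula gives
$$\frac{f_v(y)}{f_0(y)}=(1+v)^{-m/2}\langle e^{\zeta U/2}\rangle,\qquad S(y,v)=\frac{\langle(H-y)e^{\zeta U/2}\rangle}{(1+v)\langle e^{\zeta U/2}\rangle}.$$

Let $\mathcal T=\{y:\langle e^{U/4}\rangle\le e^\ell\}$, and fix $y\in\mathcal T$. For complex $|v|\le\omega$ we have $|\zeta|\le1/(7\ell)$. Jensen's inequality then gives
$$|\langle e^{\zeta U/2}\rangle-1|\le e^{2/7}-1\le\tfrac13,\qquad\langle e^{|\zeta|U}\rangle\le e^{4/7},\qquad\langle U\rangle\le4\ell.$$
Thus $S(y,\cdot)$ is holomorphic on this disc and, by Cauchy–Schwarz, bounded there by $5\sqrt\ell$. Also $1/2\le f_v(y)/f_0(y)\le2$ for real $v\in[0,\omega]$.

By Cauchy's estimates, the Taylor polynomial $Q$ of $S(y,\cdot)$ of degree $\ell-1$ satisfies $|S-Q|\le10\sqrt\ell\,2^{-\ell}$ on $[0,\omega/2]$. For $v<v_0$,
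$$\tilde S-S=\mathcal P(\hat S-S)+\mathcal P(S-Q)-(S-Q).$$
Hence (5) gives
$$\int_0^{v_0}|\tilde S-S|^2(y,v)\,dv\le C\int_I|\hat S-S|^2(y,v)\,dv+C4^{-\ell}.\tag{6}$$
If $\hat S(y,\cdot)\notin L^2(I)$, then (6) holds trivially.

**Step 4: the remaining points.** Markov's inequality gives $\mathbb P(B\notin\mathcal T)\le2^{m/2}e^{-\ell}$. For $v\le\omega$, joint convexity of $a^2/b$ reduces $\int f_v^2/f_0$ to the case of a single Gaussian, so this integral is at most $(1-v^2)^{-m/2}\le2$. By Cauchy–Schwarz,
$$\mathbb P(B^{(v)}\notin\mathcal T)\le2e^{-\ell/3}.$$

Projection onto a ball is a contraction, so
$$|F-S|\le\min\{|\tilde S-S|,\,2M\}+|S|^2/M.$$
The vector $-\sqrt{1+v}\,S(B^{(v)},v)$ is a conditional expectation of a standard Gaussian. Therefore $\mathbb E|S|^4\le3m^2/(1+v)^2$.

For $v<v_0$, use (6) and the density comparison on $\mathcal T$, and use the bound $2M$ off $\mathcal T$. This gives
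$$\int_0^{v_1}\mathbb E|F-S|^2\,dv\le C\int_{v_0}^\infty\mathbb E|\hat S-S|^2\,dv+C\Big(4^{-\ell}+M^2e^{-\ell/3}+\frac{m^2}{M^2}\Big).$$
By (3), the first term is at most $Cv_0^{-\kappa/2}\Delta\le C\ell^3\Delta$. The second is at most $Cm^2e^{-\ell/6}$. Now apply (4). ∎

## Appendix B. The upper bound

**Proposition 1.** *Every design satisfies*
$$R(\varepsilon)\lesssim\max_{1\le t\le T}\ r_{t-1}\min\{1,\varepsilon/\nu_t^{\kappa/2}\}.$$

*Proof.* Choose $\ell=\lceil C(m+\log(2dT/\varepsilon))\rceil\ge2m$ so that $nm^2e^{-\ell/6}\le\varepsilon^2$ and $4dTe^{-\ell}\le\varepsilon$.

**The sampler.** Draw $C_1$, which does not depend on $X$. In a pass with $\nu_t>0$, generate each token by Lemma 1. The lemma applies by (1), with $b=b_t(C_t)^i$ and $D=|\lambda_t|\sqrt m$. In a pass with $\nu_t=0$, use any measurable rule. Call the resulting drafts $\hat Z_t$.

Let $\Pi_t$ be coordinatewise projection onto the box with center $\hat Z_t$ and radius $2T\sqrt{2\ell}\,\rho_t$. Take $\Pi_t$ to be the identity if $t\ge1$ and $\rho_t=\infty$, and let $\Pi_0$ project onto the cube. Output
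$$\hat X=\Pi_0\Pi_1\cdots\Pi_{T-1}\hat Z_T.$$

**The ideal chain.** Let $(\bar C_t,\bar Y_t)$ be the chain that draws each target from the true conditional law of $Y_t$ given $C_t$. Its joint law can differ from that of the supervising process. By induction, however, each pair $(\bar C_t,\bar Y_t)$ has the law of $(C_t,Y_t)$.

It follows that $\bar X:=\bar Z_T$ has law $p$, and that each pair of consecutive drafts has its true law. By a Gaussian union bound, with probability at least $1-\varepsilon$,
$$\|\bar Z_t-\bar Z_{t-1}\|_\infty\le2\sqrt{2\ell}\,\rho_{t-1}\quad\text{whenever }\rho_{t-1}<\infty .$$
On this good event, summing over later passes gives $\|\bar X-\bar Z_t\|_\infty\le2T\sqrt{2\ell}\,\rho_t$ for every draft.

**The coupling.** Start the two chains from the same context, and couple their targets maximally for as long as they agree. Suppose $\nu_t>0$. By Lemma 1 and the KL chain rule over tokens, the expected KL divergence between the two kernels of pass $t$ is at most
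$$C\ell^3\varepsilon^2/\nu_t^\kappa+C\varepsilon^2\le C\ell^3\varepsilon^2/\nu_t^\kappa .$$
The expectation is under the true law of $C_t$. By Pinsker's inequality, the first disagreement occurs in pass $t$ with probability at most
$$\min\{1,\ C\ell^{3/2}\varepsilon/\nu_t^{\kappa/2}\}.$$
This also holds, trivially, when $\nu_t=0$.

Suppose that the good event holds and the first disagreement is in pass $t$. Then the boxes of $\Pi_0,\dots,\Pi_{t-1}$ all contain $\bar X$. These projections fix $\bar X$ and do not increase $\ell_\infty$ distances, and $\hat X$ lies in the cube. Hence
$$\|\hat X-\bar X\|_\infty\le\min\{2,\ 4T\sqrt{2\ell}\,\rho_{t-1}\}\le4T\sqrt{2\ell}\,r_{t-1}.$$
If the good event holds and the chains never disagree, then $\hat X=\bar X$. Therefore
$$\mathbb E\|\hat X-\bar X\|_\infty\le2\varepsilon+CT\ell^2\sum_{t=1}^Tr_{t-1}\min\{1,\varepsilon/\nu_t^{\kappa/2}\}.$$
The term $t=1$ of the sum is at least $\varepsilon$, which completes the proof. ∎

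**The non-causal benchmark.** For a flow on all coordinates, (3) holds with $B=X$. The true score lies in the convex set $\{(x-y)/v:x\in[-1,1]^d\}$, so projecting $\hat S$ onto this set does not increase the loss.

Run the resulting SDE from a noise level at which the initial KL divergence is at most $\varepsilon^2$. Take as drafts its states at $v=4^{-j}$, for $0\le j\le J=\lceil\log_2(1/\varepsilon)\rceil$. By (3) and (4), the $j$-th kernel has expected KL error at most $C2^{j\kappa}\varepsilon^2$.

Couple and clip as above, with radii $C2^{-j}\sqrt{\log(2d/\varepsilon)}$. The error is at most
$$C\sqrt{\log(2d/\varepsilon)}\,\Big(\varepsilon\sum_{j\ge0}2^{-j(1-\kappa/2)}+2^{-J}\Big)\le C\varepsilon\sqrt{\log(2d/\varepsilon)}.$$

## Appendix C. The lower bound

We hide a sign in a fine detail of the first token and let all later tokens depend on it. Before pass $t$, the later tokens reveal almost nothing about the sign. From pass $t$ on, the first token reveals it, and an error on that token costs little.

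Let $k=\lceil C_0\log(2dT/\varepsilon)\rceil$, where $C_0$ is a sufficiently large constant depending on $\kappa$.

**Proposition 2.** *Consider a design in which each $(C_j,Y_j)$ has resolution at least $\rho_j/2$. Fix $t$ with $\rho_t\le k^{-1/2}$. Suppose that $|\lambda_j|\le\Lambda$ for all $j\le t$, where $1\le\Lambda\le2\sqrt k/\varepsilon$. Then*
$$R(\varepsilon)\gtrsim r_{t-1}\min\{1,\ \varepsilon/(\Lambda\rho_t)^{\kappa/2}\}.$$

*Proof.* We may assume $r_{t-1}>0$.

**Step 1: two distributions.** Let $\xi_1,\dots,\xi_k$ be independent fair signs. Let $\mu_\pm$ be the law of their average given $\prod_l\xi_l=\pm1$. The two supports interlace on a lattice of spacing $2/k$ in $[-1,1]$. Their moments of degree less than $k$ agree, because every polynomial of such degree in the $\xi_l$ is orthogonal to $\prod_l\xi_l$.

Put
$$\delta=r_{t-1}/2,\qquad a=\max\{\sqrt k\,\rho_t,\ \varepsilon^{2/\kappa}/\Lambda\}\in(0,1].$$
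Define $p_0$ as follows. Draw a fair sign $\chi$ and set $X^1=(a\chi,0,\dots,0)$. Given $\chi$, the coordinates of all other tokens are independent copies of $\delta w$, where $w\sim\mu_\chi$.

For $0<h\le1/2$, let $p_\pm$ have density $1\pm h\chi$ relative to $p_0$. Any coupling of $p_+$ and $p_-$ has different signs with probability at least $h$. In that case at least $d/2$ coordinates differ by at least $2\delta/k$. Hence
$$W(p_+,p_-)\ge h\delta/k.\tag{7}$$
Let $u$ be the exact model of $p_0$. We show that it has small excess loss under both $p_+$ and $p_-$.

**Step 2: the loss of one token.** Consider token $i$ of pass $j$, and let $O=(C_j,Y_j^{<i},B^{(v)})$. By (1), the true score at $B^{(v)}=y$ is
$$\frac{b_j(C_j)^i+\lambda_j\mathbb E[X^i|O]-y}{\nu_j^2+v}.$$
Bayes' formula gives
$$\mathbb E_\pm[X^i|O]-\mathbb E_0[X^i|O]=\frac{\pm h\,\mathrm{Cov}_0(X^i,\chi\,|\,O)}{1\pm h\,\mathbb E_0[\chi|O]}.$$

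Put $K(v)=\lambda_j^2\,\mathbb E_0|\mathrm{Cov}_0(X^i,\chi\,|\,O)|^2$ and $\Gamma_{j,i}=\sup_vK(v)$. Estimating $\lambda_jX^i$ by $y-b_j(C_j)^i$ and using Cauchy–Schwarz gives $K(v)\le m(\nu_j^2+v)$. By (3), the excess loss of this token under $p_\pm$ is at most
$$h^2\int_0^\infty\frac{v^{\kappa/2}K(v)}{(\nu_j^2+v)^2}\,dv\le h^2\int_0^\infty v^{\kappa/2}\min\Big\{\frac mv,\frac{\Gamma_{j,i}}{v^2}\Big\}dv\le Cmh^2\,\Gamma_{j,i}^{\kappa/2}.\tag{8}$$

**Step 3: three cases.**

*(a) $j\le t$ and $i=1$.* Since $|X^1|=a$, we have $\Gamma_{j,1}\le(\Lambda a)^2$.

*(b) $j>t$, or $j=t$ and $i\ge2$.* Here $O$ determines an observation of $X^1$ with noise level $\rho\le a/\sqrt k$. We take $\rho=\rho_{j-1}$ if $j>t$, and $\rho=\rho_t$ if $j=t$. If $\rho=0$, then $\Gamma_{j,i}=0$.

Otherwise put $z=a/\rho\ge\sqrt k$. Guessing $\chi$ by the sign of the observation gives $\mathbb E_0\mathrm{Var}_0(\chi|O)\le4e^{-z^2/2}$, so $\Gamma_{j,i}\le4m\lambda_j^2e^{-z^2/2}$.

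For $j=t$ we have $|\lambda_j|\le\Lambda$. For $j>t$, (2) gives $|\lambda_j|\le2z/a\le2z\Lambda\varepsilon^{-2/\kappa}$. In both situations,
$$\Gamma_{j,i}\le Cm\Lambda^2\varepsilon^{-4/\kappa}e^{-k/4}.$$

*(c) $j<t$ and $i\ge2$.* Fix a coordinate $\delta w$ of $X^i$. Its observations in $O$ have resolution at least $\rho_j/2\ge\delta$. Their likelihood, as a function of a candidate value $x$ of $w$, is therefore proportional to
$$g(x)=e^{\vartheta x-\eta x^2/2},$$
where $0\le\eta\le1$ and $\vartheta$ is distributed as $\eta w+\sqrt\eta\,N$.

Given $\chi$, different coordinates and their observations are independent. Hence
$$\mathrm{Cov}_0(w,\chi\,|\,O)=\tfrac12\mathrm{Var}_0(\chi|O)\,(\bar w_+-\bar w_-),\qquad\bar w_\pm=\frac{\int xg\,d\mu_\pm}{\int g\,d\mu_\pm}.$$
For any entire function $f$, moment matching and Cauchy's estimates give
$$\Big|\int f\,d(\mu_+-\mu_-)\Big|\le4\cdot2^{-k}\max_{x\in\mathbb C,\ |x|=2}|f(x)|.$$
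Apply this to $g$ and to $xg$, and use $\int g\,d\mu_\pm\ge e^{-|\vartheta|-1/2}$. This gives $|\bar w_+-\bar w_-|\le C2^{-k}e^{3|\vartheta|}$. Since $\mathbb E\,e^{6|\vartheta|}\le C$, we get $\Gamma_{j,i}\le Cm\Lambda^24^{-k}$.

**Step 4: conclusion.** Recall that $\Lambda\le2\sqrt k/\varepsilon$. For large enough $C_0$, cases (b) and (c) give $\Gamma_{j,i}^{\kappa/2}\le\varepsilon^2/n$. Also $(\Lambda a)^\kappa\ge\varepsilon^2$. Summing (8) over all tokens and passes,
$$\mathcal E_{p_\pm}(u)\le CmTh^2(\Lambda a)^\kappa .$$
Choose
$$h=\frac{c\,\varepsilon}{\sqrt{mT}\,(\Lambda a)^{\kappa/2}}=\frac c{\sqrt{mT}}\min\Big\{1,\frac{\varepsilon}{(\sqrt k\,\Lambda\rho_t)^{\kappa/2}}\Big\},$$
with $c\le1/2$ small enough that both excess losses are at most $\varepsilon^2$. A sampler receives the same model $u$ for both distributions. By (7), its error is at least $h\delta/(2k)$ on one of them. ∎

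## Appendix D. Proofs of the theorems

### D.1 The independent linear process

Here $\lambda_t=1-\sigma_t$ and $\nu_t=\sigma_t$. The resolutions are
$$\rho_t^{-2}=\frac{(1-\sigma_t)^2}{\sigma_t^2}\quad\text{(ARTM)},\qquad\rho_t^{-2}=\sum_{j\le t}\frac{(1-\sigma_j)^2}{\sigma_j^2}\quad\text{(FHTM)}.$$
In both cases $\sigma_t/\sqrt T\le r_t\le2\sigma_t$, and $(C_t,Y_t)$ has resolution at least $\rho_t/\sqrt2$. Proposition 1 gives $R(\varepsilon)\lesssim\Phi$.

Let $\Phi_t$ be the $t$-th term of the maximum defining $\Phi$. Let $t_*$ be the first index with $\sigma_{t_*}\le1/(2\sqrt k)$. For $t\ge t_*$ we have $\rho_t\le2\sigma_t\le k^{-1/2}$, so Proposition 2 with $\Lambda=1$ gives $R(\varepsilon)\gtrsim\Phi_t$.

For $t<t_*$ we have $\Phi_t\le2\sqrt k\,\varepsilon$. On the other hand, $\Phi_{t_*}\ge\sigma_{t_*-1}\varepsilon\ge\varepsilon/(2\sqrt k)$. Hence $\Phi_t\le4k\Phi_{t_*}$, and $R(\varepsilon)\gtrsim\Phi$.

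It remains to minimize $\Phi$. Put $\theta=\varepsilon^{1/g_T}$ and $g_0=0$, and consider $\sigma_t=\theta^{\beta g_t}$ for $t<T$. Since $g_t=1+\beta g_{t-1}$,
$$\sigma_{t-1}\,\varepsilon/\sigma_t^{\kappa/2}=\varepsilon/\theta\quad(1\le t<T),\qquad\sigma_{T-1}=\varepsilon/\theta .$$
So every $\Phi_t$ equals $\varepsilon/\theta=\varepsilon^{1-1/g_T}$.

For any other schedule $\sigma'$, take the first $t\ge1$ with $\sigma'_t\le\sigma_t$. Then $\sigma'_{t-1}\ge\sigma_{t-1}$, so the $t$-th term for $\sigma'$ is at least $\varepsilon/\theta$. This proves Theorem 1. ∎

### D.2 The dependent linear process

Put $c_t=\sigma_t/\sigma_{t-1}\in[0,1)$. The process satisfies
$$X_t=c_tX_{t-1}+(1-c_t)X.$$
Choose $a_1,\dots,a_n\in(0,1]$, at least half of them equal to 1. Let $x$ have all coordinates of token $i$ equal to $a_i$, and let $p_\pm$ be the point masses at $\pm x$. Then $W(p_+,p_-)\ge1$.

For $i\ge2$, let the head be the exact velocity of the point mass at
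$$c_tX_{t-1}^i+\frac{a_i}{a_{i-1}}\big(X_t^{i-1}-c_tX_{t-1}^{i-1}\big).$$
This point equals $X_t^i$ under both distributions, so these tokens have zero excess loss.

For $i=1$, let the head be the exact velocity of $\mathcal N(c_tX_{t-1}^1,\varsigma^2I_m)$, where $\varsigma=(1-c_t)a_1$. The true token differs from this mean by $\pm\varsigma$ in each coordinate. The mean squared score error per coordinate is therefore
$$\frac{\varsigma^2}{(v+\varsigma^2)^2}+\frac{\varsigma^4}{v(v+\varsigma^2)^2}=\frac{\varsigma^2}{v(v+\varsigma^2)}.$$
By (3), this token has excess loss at most $Cm\varsigma^\kappa$. Summing over passes gives $\mathcal E_{p_\pm}(u)\le CmTa_1^\kappa$.

Taking $a_1$ small enough and $a_i=1$ for $i\ge2$ proves $R(\varepsilon)\ge1/2$. Taking $a_i=\min\{1,2^{\,i-1-\lfloor n/2\rfloor}\}$ proves the second part of Theorem 2. ∎

### D.3 The best Gaussian design

Put $\theta=\varepsilon^{(1+\beta)^{1-T}}$ and $E=\varepsilon/\theta$. The sequence in Theorem 3 is $\tau_t=\theta^{(1+\beta)^t-1}$ for $t<T$, with $\tau_T=0$. It satisfies
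$$\tau_{t-1}\,\varepsilon\,(\tau_{t-1}/\tau_t)^{\kappa/2}=E\quad(1\le t<T),\qquad\tau_{T-1}=E.$$
Consequently
$$\tau_{t-1}\min\{1,\ \varepsilon(\tau_{t-1}/\tau_t)^{\kappa/2}\}=E\qquad(1\le t\le T).\tag{9}$$

The normalized difference design has $r_t\le\tau_t$ and $\nu_t\ge\tau_t/(\sqrt2\,\tau_{t-1})$ with either context. Proposition 1 and (9) give $R(\varepsilon)\lesssim E$.

Now take any design with full history. Then $(C_j,Y_j)$ has resolution exactly $\rho_j$. Let $t\ge1$ be the first index with $\rho_t\le\tau_t/\sqrt k$, which exists because $\rho_T=0$. By minimality, $r_{t-1}\ge\tau_{t-1}/\sqrt k$.

Put $\Lambda=2\sqrt k/\tau_{t-1}$. By (2), $|\lambda_j|\le\Lambda$ for all $j\le t$. Since $\varepsilon\le\tau_{t-1}\le1$, we have $1\le\Lambda\le2\sqrt k/\varepsilon$. Finally, $\Lambda\rho_t\le2\tau_t/\tau_{t-1}$. Proposition 2 and (9) give $R(\varepsilon)\gtrsim E$, which proves Theorem 3. ∎
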